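# Trading Trajectories for Environments: The Minimax Rate of Zero-Shot Generalization in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning (RL) from $n$ random environments. Each supplies $K$ trajectories of its own unknown behavior policy, and the learned policy is tested on a new environment. The existing guarantee has the form $n^{-1/2}+K^{-1/2}$, so its second term does not benefit from more environments. For tabular problems with $S$ states, horizon $H$ and single-policy concentrability $C$, we prove that the minimax gap is
$$\min\Big\{1,\ \sqrt{\frac{HS}{n}}+\frac{HSC}{K\min\{K,\ \log (nHS)\}}\Big\},$$
up to logarithmic factors that do not involve $n$. Once $n$ exceeds a polynomial in the other parameters, our upper and lower bounds differ only by $O(\log^2H)$. Thus about $\sqrt{HSC/\epsilon}$ trajectories per environment are necessary for accuracy $\epsilon$, and they suffice given enough environments. Our algorithm stitches one rollout from each dataset and reweights the waiting times between the trajectories it uses.

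## 1 Introduction

Offline data often come from many environments, with only a few episodes from each. Each environment may also be operated by its own behavior policy, so the logged actions are correlated with the environment. Zero-shot generalization (ZSG) asks for one policy that performs well on a new environment without further interaction.

Wang [1, Chapter 4], based on [2], developed a theory of this problem. Pooling all the data leads to a biased "average MDP". The pessimistic empirical risk minimization (PERM) algorithm avoids this bias by evaluating each policy pessimistically in each environment. Its gap is at most a *supervised learning (SL) error* of order $n^{-1/2}$ plus an *RL error* of order $K^{-1/2}$.

The RL error is the price of evaluating the optimal policy accurately in every training environment. The objective, however, is an average over environments. This suggests the following question:

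<p align="center"><em>How far can additional environments make up for having few trajectories in each?</em></p>

We answer it for tabular problems. Our contributions are as follows.

- We propose **Stitched Empirical Risk Minimization (SERM)**, which uses no uncertainty quantifier and no knowledge of the behavior policies. Its RL error falls like $HSC/(K\log n)$ until it reaches $HSC/K^2$.
- We obtain the optimal dependence on the horizon, up to $\log^2H$. Giving each step its own $K/H$ trajectories would turn $HSC/K^2$ into $H^3SC/K^2$. SERM instead shares the same trajectories among all steps.
- We prove a matching lower bound for all $n$ and $K$. The floor $HSC/K^2$ persists with infinitely many environments, and reaching it takes exponentially many.

| Result | SL error | RL error |
|---|---|---|
| PERM [1, 2] (dependence on $n,K$ only) | $n^{-1/2}$ | $K^{-1/2}$ |
| SERM (Theorem 4.3, Corollary 5.2) | $\sqrt{HS/n}$ | $HSC/(K\min\{K,\log n\})$ |
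| Lower bound (Theorem 5.1) | $\sqrt{HS/n}$ | $HSC/(K\min\{K,\log n\})$ |

*Table 1: ZSG gaps, omitting logarithms of parameters other than $n$.*

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only. For a polynomial $F$, $\|F\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

## 2 Literature Review

**Offline RL.** When training and testing use one environment, the minimax gap under single-policy concentrability is about $\sqrt{HSC/K}$ after rescaling returns to $[0,1]$ [3]. Kausik et al. [4] handle finitely many hidden environments by clustering trajectories under mixing assumptions. We allow an arbitrary distribution of environments, as in [1, 2].

**Many small samples.** The closest one-step work is that of Lee and Weidner [5]. They bound treatment effects from small groups of observations, using weights that are polynomial in an unknown propensity and err in one direction. Our estimator is pessimistic in the same sense. Zeng et al. [6] prove an $S/(K\log K)$ lower bound for estimating a treatment effect from one population. The quantity $K\min\{K,\log n\}$ also appears in learning a distribution of coin biases [7]. These works do not treat transitions or policy learning over a horizon.

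**Techniques.** Polynomial approximation and moment matching are standard in functional estimation [8]. Rollouts assembled from logged transitions appear in [9], and first-visit arguments are used for imitation learning in [10]. Our weights are modeled on quantum search with an unknown number of solutions [11], and paying the square root of each waiting time is the idea behind [12]. Our lower bound adapts Špalek's dual polynomial for OR [13]. We prove the versions we need.

## 3 Preliminaries

**Contextual MDP.** A context $c$ determines an episodic MDP and a behavior policy. All MDPs share $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. At a *triple* $z=(h,s,a)$, the reward and next state $(r_h,s_{h+1})$ have law $P_c(\cdot\mid z)$. Rewards are nonnegative and sum to at most $1$ in every episode.

Let $V_c^\pi$ be the value of a Markov policy $\pi$, and let $d_c^\pi(z)$ be the probability that it visits $z$. Following [1], define
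$$J(\pi)=\mathbb E_c[V_c^\pi],\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'}J(\pi')-J(\pi),$$
where the maximum is over Markov policies. Since $J$ is affine in each $\pi_h(\cdot\mid s)$, the set $\Pi$ of deterministic Markov policies contains a maximizer.

**Data collection.** Contexts $c_1,\dots,c_n$ are i.i.d. The dataset $\mathcal D_i$ consists of $K$ i.i.d. trajectories of the behavior policy of $c_i$. This policy is unknown, and it may be randomized and history-dependent within an episode. Let $q_c(z)$ be the probability that it visits $z$. The learner sees only $\mathcal D_1,\dots,\mathcal D_n$.

**Assumption 3.1 (Single-policy concentrability).** Some optimal $\pi^*\in\Pi$ satisfies $d_c^{\pi^*}(z)\le Cq_c(z)$ for all $c$ and $z$.

The *minimax gap* $\mathfrak R(n,K)$ is the infimum over learners of the worst-case $\mathbb E[\mathrm{SubOpt}(\hat\pi)]$ under Assumption 3.1. Throughout, we put
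$$k=\lfloor K/2\rfloor,\qquad \lambda=1+\ln(2H).$$

## 4 Stitched Empirical Risk Minimization

### 4.1 Weights that shorten a waiting time

If an event has probability $x$, the number of trajectories needed to see it is geometric with mean $1/x$. We construct importance weights that turn this law into one with mean $O(\sqrt{b/x})$, where $b\in[k]$ is a tuning parameter. The weights are polynomials in $x$, so they can be estimated without bias.

Define polynomials in $y$ by
$$u_0=y,\qquad u_{i+1}=4u_i(1-u_i),\qquad F_j=\prod_{i<j}(1-u_i),$$
$$W_1=1,\qquad W_\ell=\frac{F_{\ell-2}^2-(1-y)F_{\ell-1}^2}{y}\quad(\ell\ge2).$$
The numerator vanishes at $y=0$, so $W_\ell$ is a polynomial. Write $W_\ell(y)=\sum_l w_{\ell,l}\,y^l$. The *cost* of a waiting time $g$ is
$$\kappa(g)=\begin{cases}g,&g\le b,\\ b\,2^{\lceil g/b\rceil},&g>b.\end{cases}$$
Note that $\kappa(g)\ge g$.

**Lemma 4.1.** We have $\deg W_\ell\le2^\ell$ and $\|W_\ell\|\le8^{2^\ell}$. For every $x\in(0,1]$,
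$$f_x(g)=x(1-x)^{g-1}\,W_{\lceil g/b\rceil}\big(1-(1-x)^b\big)$$
is a probability mass function on $g\ge1$, and $\sum_g\kappa(g)^2f_x(g)\le44b/x$.

*Proof.* See Appendix A.1.

### 4.2 Algorithm

---
**Algorithm 1: Stitched Policy Evaluation (SPE)**

**Input:** trajectories $\tau_1,\dots,\tau_K$ from one environment, a policy $\pi\in\Pi$, and $b\in[k]$.

1. For $h=1,\dots,H$, put $z_h=(h,s_h,\pi_h(s_h))$. Let $T_h$ be the first $t\le k$ such that $\tau_t$ visits $z_h$, and copy $(r_h,s_{h+1})$ from $\tau_{T_h}$. If there is no such $t$, **return** $0$.
2. Let $t_1<\dots<t_m$ be the distinct values of the $T_h$, and let $t_0=0$. Put
$$G_j=t_j-t_{j-1},\qquad \ell_j=\lceil G_j/b\rceil,\qquad U_j=\{z_h:T_h\ge t_j\}.$$
If $\sum_j\kappa(G_j)>k$, **return** $0$.
3. If $\ell_j=1$, put $\widehat W_j=1$. Otherwise take $2^{\ell_j}$ disjoint bundles of $b$ unused trajectories from $\tau_{k+1},\dots,\tau_{2k}$. Let $I_{j,l}$ indicate that some trajectory in the $l$-th bundle visits a triple of $U_j$, and put $\widehat W_j=\sum_lw_{\ell_j,l}\,I_{j,1}\cdots I_{j,l}$.
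4. **Return** $\widehat V^\pi=\big(\sum_hr_h\big)\prod_j\widehat W_j$.
---

We call $\tau_{t_1},\dots,\tau_{t_m}$ the *donors* of the rollout. The set $U_j$ contains the triples of the rollout that are still unseen while we wait for the $j$-th donor. The test in step 2 ensures that step 3 has enough trajectories.

**SERM** runs SPE on each dataset $\mathcal D_i$ and outputs
$$\hat\pi\in\arg\max_{\pi\in\Pi}\frac1n\sum_{i=1}^n\widehat V_i^\pi.$$

### 4.3 Theoretical analysis

**Theorem 4.2 (Pessimism in expectation).** Fix a context $c$, and let $K\ge2$. For every $\pi\in\Pi$,
$$|\widehat V^\pi|\le8^{k/b}\quad\text{a.s.},\qquad \mathbb E[\widehat V^\pi]\le V_c^\pi.$$
If moreover $d_c^\pi\le Cq_c$, then
$$V_c^\pi-\mathbb E[\widehat V^\pi]\le88\lambda^2\,\frac{HSC\,b}{k^2}.$$

*Proof sketch.* With unlimited data, the stitched rollout has exactly the law of an episode of $\pi$. Given the donors, the gaps $G_j$ are independent and geometric, and the weights replace their laws by those of Lemma 4.1. The bias is therefore at most the probability that the reweighted gaps cost more than $k$.

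The main difficulty is that the rollout depends on the data, so it may favor triples that arrive unusually late. A self-bounding argument shows that this costs only $O(\log H)$. The full proof is in Appendices A.2–A.3.

**Theorem 4.3.** Under Assumption 3.1, for $K\ge2$ and every $b\in[k]$, SERM satisfies
$$\mathbb E[\mathrm{SubOpt}(\hat\pi)]\le\underbrace{8^{k/b}\sqrt{\frac{2HS\ln A}{n}}}_{\text{SL error}}+\underbrace{88\lambda^2\,\frac{HSC\,b}{k^2}}_{\text{RL error}}.$$

*Proof.* See Appendix A.4.

**Remark 1.** A single $\widehat V_i^\pi$ can be far from the value of $\pi$ in environment $i$. Only its mean is controlled. Decreasing $b$ lowers the bias and enlarges the range, and more environments pay for the larger range.

**Remark 2.** The bias is linear in $C$. Theorem 4.3 therefore also holds when $C$ is the *average* over contexts of the concentrability of $\pi^*$.

## 5 Lower Bound

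Let
$$\mathfrak r(n,K)=\min\Big\{1,\ \sqrt{\frac{HS}{n}}+\frac{HSC}{K\min\{K,\ln(nHS)\}}\Big\}.$$

**Theorem 5.1.** For $H\ge2$, $S\ge3$, $C\ge3$ and all $n,K\ge1$, we have $\mathfrak R(n,K)\gtrsim\mathfrak r(n,K)$. The hard instances have deterministic rewards and Markov behavior policies.

*Proof.* See Appendix B.

**Corollary 5.2 (Minimax rate).** Under the same conditions,
$$\mathfrak r(n,K)\lesssim\mathfrak R(n,K)\lesssim\iota\,\lambda^2\,\mathfrak r(n,K),$$
where $\iota=1$ if $n\ge(KHSA)^8$, and $\iota=\ln(KHSA)$ otherwise.

*Proof.* Only the upper bound remains. If $K=1$, then $\mathfrak r=1$. So let $K\ge2$, which gives $k\ge K/3$.

If $n<(KHSA)^8$, apply Theorem 4.3 with $b=k$ and use $\ln(nHS)\le9\iota$.

Otherwise put $L=1+\frac14\log_8n$ and $b=\lceil k/L\rceil$. Then $b/k^2\le1/(kL)+1/k^2$ and $L\gtrsim\ln(nHS)$, which bounds the RL error. The SL error is at most $8\sqrt{2HS\ln A}\;n^{-1/4}$. This is $O(HS/(K\ln(nHS)))$, because $n^{1/8}\ge KA$ and $n^{1/8}\gtrsim\ln(nHS)$. ∎

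**Discussion and comparison.** For $\epsilon$ below an absolute constant, every learner with worst-case gap $\epsilon$ needs
$$K\gtrsim\sqrt{\frac{HSC}{\epsilon}}+\frac{HSC}{\epsilon\ln(nHS)}.$$
With enough environments, $K=O(\lambda\sqrt{HSC/\epsilon})$ suffices. In comparison, solving one environment from its own data takes about $HSC/\epsilon^2$ trajectories [3]. For fixed $H$, $C$ and $\epsilon$, ZSG is possible with $O(\sqrt S)$ trajectories per environment, although each dataset then contains a vanishing fraction of the states.

## 6 Conclusion and Future Work

More environments reduce the RL error by a factor of order $\log n$, down to a floor of order $HSC/K^2$. Three limitations remain. The factor $\log^2H$ between our bounds is unresolved. We assume i.i.d. trajectories within each environment, whereas the general bound for PERM allows adaptive collection. Finally, SERM, like PERM, maximizes over a policy class, and we make no claim of computational efficiency.

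## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Degree and coefficients.** Since $\deg u_i=2^i$, we have $\deg F_j=2^j-1$ and $\deg W_\ell\le2^\ell-2$. The recursion gives $1+\|u_{i+1}\|\le4(1+\|u_i\|)^2$, so $4(1+\|u_i\|)\le8^{2^i}$ by induction. Hence $\|F_j\|\le8^{2^j-1}$ and $\|W_\ell\|\le3\cdot8^{2^\ell-2}\le8^{2^\ell}$.

**Total mass.** For $y\in(0,1]$, every $u_i$ lies in $[0,1]$. Thus $1=F_0\ge F_1\ge\dots\ge0$, and $W_\ell(y)\ge0$. The recursion also gives $u_j=4^jyF_j$, so
$$F_j(y)\le\min\{1,(4^jy)^{-1}\}.\tag{1}$$

Now take $y=1-(1-x)^b$. Put $\rho_0=1$ and $\rho_\ell=(1-y)^\ell F_{\ell-1}(y)^2$ for $\ell\ge1$. Then
$$\sum_{g:\lceil g/b\rceil=\ell}f_x(g)=y(1-y)^{\ell-1}W_\ell(y)=\rho_{\ell-1}-\rho_\ell.$$
Since $\rho_\ell\to0$, the total mass is $1$.

**Second moment.** The terms with $g\le b$ contribute at most $b\sum_g gx(1-x)^{g-1}=b/x$. By (1), the remaining terms contribute at most
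$$b^2\sum_{\ell\ge2}4^\ell\rho_{\ell-1}\le16b^2(1-y)\sum_{j\ge0}4^j\min\{1,(4^jy)^{-2}\}\le\frac{128}{3}\,b^2\,\frac{1-y}{y}.$$
In the last step we split the sum at $4^jy=1$ into two geometric series, each at most $4/(3y)$. Finally, $y\ge bx(1-x)^{b-1}\ge bx(1-y)$. The total is therefore at most $(1+128/3)\,b/x\le44b/x$. ∎

### A.2 Stitching from an infinite sequence

Fix a context and a policy $\pi\in\Pi$, and drop the subscript $c$. Let $p$ be the law of a behavior trajectory.

Extend the first $k$ trajectories to an infinite i.i.d. sequence $\tau=(\tau_1,\tau_2,\dots)$, independent of the trajectories reserved for step 3. Let $T(z)$ be the first index at which $z$ is visited. Run step 1 on $\tau$ without the restriction $t\le k$. Call the rollout *complete* if all $H$ steps succeed. In that case, let $R$ be its return, and define the donors, $G_j$ and $U_j$ as in step 2. Write $\mathcal Z$ for the set of triples in the rollout.

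We will use the following *deletion property*, which is immediate by induction on $h$: deleting trajectories other than the donors of $z_1,\dots,z_{h-1}$ leaves $z_1,\dots,z_h$ unchanged.

**Lemma A.1.** We have $\mathbb E[R\,\mathbb 1\{\text{complete}\}]\le V^\pi$, and $R\in[0,1]$ a.s. on complete rollouts. If $d^\pi\le Cq$, then the rollout is a.s. complete and has the law of an episode of $\pi$.

*Proof.* Attach to each triple $z$ an independent stack of i.i.d. draws from $P(\cdot\mid z)$. Generate $\tau$ by using the next unused draw at each visit to $z$. The first visit to $z$ reveals the top draw.

Running $\pi$ on the top draws produces an episode of $\pi$, because an episode visits each triple at most once. The stitched rollout follows this episode until it meets a triple that $\tau$ never visits. Almost surely, these are exactly the triples with $q(z)=0$. All three claims follow. ∎

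**Lemma A.2.** On a complete rollout, the ordered list of donors $\sigma=(\sigma_1,\dots,\sigma_m)$ determines $R$ and the sets $U_j$. Given $\sigma$, the gaps $G_j$ are independent geometric variables with parameters
$$x_j=p(\text{the trajectory visits a triple of }U_j)>0.$$

*Proof.* By the deletion property, stitching from $\sigma$ alone gives the same rollout. The set $U_j$ consists of its triples that are not visited by $\sigma_1,\dots,\sigma_{j-1}$.

Call a list $\sigma$ *feasible* if stitching from it is complete and uses every entry. Fix a feasible $\sigma$ and positive integers $g_j$, and put $t_j=g_1+\dots+g_j$. We claim that $\tau$ has donors $\sigma$ and gaps $g$ if and only if, for every $j$,

- $\tau_{t_j}=\sigma_j$, and
- each $\tau_t$ with $t_{j-1}<t<t_j$ avoids $U_j$.

Necessity follows from the definition of $U_j$. For sufficiency, a triple supplied by $\sigma_j$ lies in all of $U_1,\dots,U_j$. The two conditions then place its first visit at $t_j$, and induction on $h$ recovers the rollout.

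The joint law of $(\sigma,G)$ on feasible lists is therefore $\prod_jp(d\sigma_j)(1-x_j)^{g_j-1}$. Conditioning on $\sigma$ proves the lemma. Positivity of $x_j$ holds a.s. because $\sigma_j$ visits $U_j$. ∎

The next lemma controls the dependence between the rollout and the arrival times.

**Lemma A.3 (Waiting time of a stitched rollout).** If $d^\pi\le Cq$, then $\mathbb E\sum_hT(z_h)\le2\lambda HSC$.

*Proof.* For triples with $q(z)>0$, define
$$a(z)=\mathbb E[\mathbb 1\{z\in\mathcal Z\}\,T(z)],\qquad \beta(z)=\mathbb P(\text{some donor visits }z).$$
Let $a^*=\max_za(z)$, which is finite because $a(z)\le1/q(z)$. We bound $a$ and $\beta$ in terms of each other.

*Step 1.* For every $t\ge0$, we claim that
$$\mathbb P(z\in\mathcal Z,\ T(z)>t)\le(1-q(z))^t\beta(z).\tag{2}$$
If $z\in\mathcal Z$, then its donor visits $z$. This settles the case $q(z)=1$.

Suppose $q(z)<1$. Delete from $\tau$ every trajectory that visits $z$ and precedes the $t$-th trajectory avoiding $z$. The new sequence has the law of $\tau$ conditioned on $T(z)>t$. If no donor of $\tau$ visits $z$, then no donor was deleted, so the rollout is unchanged and does not contain $z$. Hence $\mathbb P(z\in\mathcal Z\mid T(z)>t)\le\beta(z)$, which is (2).

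*Step 2.* We claim that
$$\beta(z)\le q(z)Ha^*.\tag{3}$$
Let $\tau'$ be $\tau$ with its $t$-th entry deleted. It has the law of $\tau$ and is independent of $\tau_t$. Suppose that $\tau_t$ is a donor, and let $z'$ be the earliest triple it supplies. By the deletion property, the rollout of $\tau'$ contains $z'$. The first $t-1$ entries of $\tau'$ avoid $z'$. Therefore
$$\mathbb P(\tau_t\text{ is a donor and visits }z)\le\mathbb E_{\zeta\sim p}\Big[\mathbb 1\{z\in\zeta\}\sum_{z'\in\zeta}\mathbb P\big(z'\in\mathcal Z,\ T(z')\ge t\big)\Big].$$
Summing over $t\ge1$ turns the inner probability into $a(z')$. A trajectory $\zeta$ contains $H$ triples, so (3) follows.

*Step 3.* Write $a(z)=\sum_{t\ge0}\mathbb P(z\in\mathcal Z,T(z)>t)$ and split the sum at $t^\circ=\lceil\ln(2H)/q(z)\rceil$. Each term with $t<t^\circ$ is at most $d^\pi(z)\le Cq(z)$ by Lemma A.1. For the others, use (2) and (3). This gives
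$$a(z)\le Cq(z)t^\circ+(1-q(z))^{t^\circ}Ha^*\le C\lambda+a^*/2.$$
Thus $a^*\le2C\lambda$. A deterministic Markov policy uses at most $HS$ triples, and summing $a(z)$ over them proves the lemma. ∎

### A.3 Proof of Theorem 4.2

When $\ell_j\ge2$, Lemma 4.1 gives $|\widehat W_j|\le8^{2^{\ell_j}}=8^{\kappa(G_j)/b}$. Since $\sum_j\kappa(G_j)\le k$ whenever the output is nonzero, $|\widehat V^\pi|\le8^{k/b}$.

Because $\kappa(g)\ge g$, SPE reaches step 3 exactly when the rollout of the infinite sequence is complete and $\sum_j\kappa(G_j)\le k$. Given $\tau$, the indicators $I_{j,l}$ are independent with means $y_j=1-(1-x_j)^b$. Hence the conditional mean of $\prod_j\widehat W_j$ is $\prod_jW_{\ell_j}(y_j)$.

Now condition on $\sigma$ and apply Lemma A.2. The weights change the law of the $j$-th gap to $f_{x_j}$, so
$$\mathbb E[\widehat V^\pi]=\mathbb E\Big[R\,\mathbb 1\{\text{complete}\}\ \mathbb P\Big(\sum_j\kappa(\widetilde G_j)\le k\ \Big|\ \sigma\Big)\Big],\tag{4}$$
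where the $\widetilde G_j\sim f_{x_j}$ are independent given $\sigma$. Lemma A.1 now gives $\mathbb E[\widehat V^\pi]\le V^\pi$.

Suppose that $d^\pi\le Cq$. Then the rollout is a.s. complete and $\mathbb ER=V^\pi$. By (4), Markov's inequality, Minkowski's inequality given $\sigma$, and Lemma 4.1,
$$V^\pi-\mathbb E[\widehat V^\pi]\le\frac1{k^2}\,\mathbb E\Big(\sum_j\kappa(\widetilde G_j)\Big)^2\le\frac{44b}{k^2}\,\mathbb E\Big(\sum_jx_j^{-1/2}\Big)^2.$$

The sizes $|U_j|$ are distinct elements of $[H]$, so $\sum_j1/|U_j|\le\lambda$. By Cauchy–Schwarz,
$$\Big(\sum_jx_j^{-1/2}\Big)^2\le\lambda\sum_j\frac{|U_j|}{x_j}.$$
Finally, $\sum_j|U_j|G_j=\sum_hT(z_h)$ and $\mathbb E[G_j\mid\sigma]=1/x_j$. Lemma A.3 thus gives $\mathbb E\sum_j|U_j|/x_j\le2\lambda HSC$, which completes the proof. ∎

### A.4 Proof of Theorem 4.3

Let $\widehat J(\pi)=n^{-1}\sum_i\widehat V_i^\pi$ and $\Delta=\max_{\pi\in\Pi}\big(\widehat J(\pi)-\mathbb E\widehat J(\pi)\big)$. By Theorem 4.2, $\mathbb E\widehat J(\pi)\le J(\pi)$ for every fixed $\pi$. Hence
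$$J(\hat\pi)\ge\widehat J(\hat\pi)-\Delta\ge\widehat J(\pi^*)-\Delta.$$
The summands of $\widehat J(\pi)$ are i.i.d. and bounded in absolute value by $8^{k/b}$, and $|\Pi|=A^{HS}$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\Delta\le8^{k/b}\sqrt{2HS\ln A/n}$. Take expectations and apply the bias bound of Theorem 4.2 to $\pi^*$. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 A family of environments

Use the initial state $s_1$, an absorbing state, and $S-2$ other states. A *cell* is a pair $(h,s)$ with $2\le h\le H$ and $s$ one of the other states. There are $N=(H-1)(S-2)\ge HS/6$ cells.

An environment is specified by numbers $(p_j,\mu_j,Y_j)_{j\in[N]}$ with $p_j\ge0$, $\sum_jp_j\le1$, $\mu_j\in[1/C,1/2]$ and $Y_j\in\{\pm1\}$.

- Transitions do not depend on actions. The episode stays at $s_1$ until it enters a cell, and then moves to the absorbing state. The exit probabilities are chosen so that it enters cell $j$ with probability $p_j$.
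- In cell $j$, action $1$ pays $(1+Y_j)/2$ and every other action pays $1/2$. There are no other rewards.
- The behavior policy plays action $1$ in cell $j$ with probability $\mu_j$. In all other cases it plays action $0$.

For any distribution over such environments,
$$J(\pi)=\text{const}+\frac12\sum_j\pi(1\mid j)\,\mathbb E[p_jY_j].\tag{5}$$
Some optimal deterministic policy uses actions $0,1$ in the cells and action $0$ elsewhere. This policy satisfies Assumption 3.1.

### B.2 The SL error

For $\xi\in\{\pm1\}^N$, draw an environment as follows. Choose $j$ uniformly, set $p_j=1$ and $\mu_j=1/2$, and draw $Y_j$ with mean $\theta\xi_j$, where $\theta=\frac13\min\{1,\sqrt{N/n}\}$. We may reveal $(j,Y_j)$ to the learner.

If two vectors $\xi$ differ in one coordinate, the KL divergence between the laws of their data is
$$\frac nN\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{4n\theta^2}{N}\le\frac49.$$
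By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\xi$, the learner therefore takes a suboptimal action in each cell with probability at least $1/4$. By (5), each such error costs $\theta/(2N)$. Hence $\mathfrak R(n,K)\ge\theta/8$.

### B.3 A random variable that extrapolates to zero

**Lemma B.1.** There is an absolute constant $B\ge1$ with the following property. For every integer $D\ge1$, there are finitely supported random variables $X\ge1$ and $Y\in\{\pm1\}$, and a number $\delta\ge1/B$, such that
$$\mathbb E[Xe^{X/(2D)}]\le B,\qquad \mathbb E[Yf(X)]=\delta f(0)\quad\text{for all polynomials }f\text{ of degree at most }D.$$

*Proof.* Take the nodes $\{1,4,\dots,D^2\}\cup\{2,3\}$. Lagrange interpolation gives $f(0)=\sum_x\omega_xf(x)$, where $\omega_x=\prod_{x'\ne x}x'/(x'-x)$. Direct computation shows that
$$|\omega_{i^2}|=\frac{12}{|(i^2-2)(i^2-3)|}\prod_{l=1}^i\frac{D-l+1}{D+l}\le\frac{12\,e^{-i^2/(2D)}}{|(i^2-2)(i^2-3)|}.$$
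The inequality uses $\frac{D-l+1}{D+l}\le e^{-(2l-1)/(2D)}$. The other two weights satisfy
$$|\omega_2|=3\prod_{l\le D}|1-2/l^2|^{-1},\qquad|\omega_3|=2\prod_{l\le D}|1-3/l^2|^{-1}.$$
They are bounded uniformly in $D$, since the infinite products converge to nonzero limits.

Thus $\sum_x|\omega_x|\,xe^{x/(2D)}\le B$ for an absolute constant $B$. Put $\delta=1/\sum_x|\omega_x|$. Since $\sum_x\omega_x=1$, we have $1/B\le\delta\le1$. Now take $\mathbb P(X=x)=\delta|\omega_x|$ and $Y=\operatorname{sign}(\omega_X)$. ∎

### B.4 The RL error

**Two instances.** Put
$$D=\min\{K,\lceil\log_2(2BnN)\rceil\},\qquad\eta=\frac1{24B^2},\qquad v=\min\Big\{\frac{\eta}{DK},\frac1{NC}\Big\}.$$
Let $(X_j,Y_j)_{j\in[N]}$ be independent copies of the pair in Lemma B.1. Below, $\mathbb E$ refers to this product law. Define
$$Z=1+v\sum_j(2X_j+C-2),\qquad p_j=\frac{v(2X_j+C-2)}{Z},\qquad\mu_j=\frac{X_j}{2X_j+C-2}.$$
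Since $X_j\ge1$, we have $\mu_j\in[1/C,1/2]$.

In instance $+$, the environment $(p_j,\mu_j,Y_j)_j$ is drawn from the product law reweighted by $Z^K/\mathbb EZ^K$. Instance $-$ is the same, with every $Y_j$ replaced by $-Y_j$. The reweighting cancels the normalizer $Z^{-K}$ in the likelihood of $K$ trajectories.

Let $Z_j=Z-2vX_j$. It is at least $1$ and is independent of $(X_j,Y_j)$. For $0\le l\le K$,
$$Z_j^l\le Z^l\le Z_j^l\,e^{2\eta X_j/D}.\tag{6}$$

**The optimal policies differ.** By (5), the advantage of action $1$ in each cell is $\pm\gamma$ in instance $\pm$, where
$$\gamma=\frac v2\cdot\frac{\mathbb E[Y_1(2X_1+C-2)Z^{K-1}]}{\mathbb EZ^K}.$$
Put $M=\mathbb EZ_1^{K-1}$. If $Z$ is replaced by $Z_1$ in the numerator, Lemma B.1 gives the value $M\delta(C-2)\ge MC/(3B)$.

To bound the error of this replacement, note that $2X_1+C-2\le CX_1$. Also, $e^{2\eta X_1/D}-1\le4\eta e^{X_1/(2D)}$ by convexity. By (6), the error is at most $4\eta BCM=MC/(6B)$. So the numerator is at least $MC/(6B)$.

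For the denominator, symmetry and (6) give
$$\mathbb EZ^K=\mathbb EZ^{K-1}+Nv\,\mathbb E[(2X_1+C-2)Z^{K-1}]\le BM(1+NvC)\le2BM.$$
Therefore $\gamma\ge\eta vC$. Every policy satisfies
$$\mathrm{SubOpt}_+(\pi)+\mathrm{SubOpt}_-(\pi)=N\gamma.\tag{7}$$

**The data are nearly identical.** Split the event "action $0$ in cell $j$" into two labeled outcomes, as in the table below. Revealing the label can only increase total variation. A trajectory then has one of the following outcomes, with probability equal to its mass divided by $Z$.

| Outcome | Mass in instance $\pm$ |
|---|---|
| no cell | $1$ |
| cell $j$, action $0$, first label | $(C-2)v$ |
| cell $j$, action $0$, second label | $vX_j$ |
| cell $j$, action $1$, reward $(1+y)/2$ | $vX_j\,\mathbb 1\{\pm Y_j=y\}$ |

Call the last two kinds *informative for $j$*. A sequence of $K$ outcomes has probability $\mathbb E[\text{product of its masses}]/\mathbb EZ^K$, and the numerator factors over the cells.

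Suppose cell $j$ has $l$ informative outcomes. Up to a constant common to both instances, its factor is one of the following:

- $\mathbb EX^l$, if action $1$ does not occur;
- $0$, if action $1$ occurs with both rewards;
- $\frac12\mathbb EX^l\pm\frac y2\,\mathbb E[YX^l]$, if action $1$ occurs only with reward $(1+y)/2$.

In the last case $l\ge1$, and $\mathbb E[YX^l]=0$ whenever $l\le D$. The two laws of one dataset therefore agree on all sequences in which every cell has at most $D$ informative outcomes. If $D=K$, the laws are identical.

If $D<K$, their total variation distance is at most the probability that some cell has more than $D$ informative outcomes. By a union bound, this probability is at most
$$N\binom K{D+1}\frac{\mathbb E[(2vX_1)^{D+1}Z^{K-D-1}]}{\mathbb EZ^K}\le N\,\mathbb E\Big[\frac{(2\eta X/D)^{D+1}}{(D+1)!}\,e^{2\eta X/D}\Big]\le N2^{-D}\,\mathbb Ee^{6\eta X/D}\le\frac1{2n}.$$
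The first inequality uses (6) and $\mathbb EZ_1^{K-D-1}\le\mathbb EZ^K$. The second uses $t^l/l!\le2^{-l}e^{2t}$. The third uses $6\eta\le1/2$, Lemma B.1 and the choice of $D$.

In both cases, the laws of all $n$ datasets are within total variation distance $1/2$.

**Conclusion.** By (7), the expected gaps of any learner on the two instances sum to at least $N\gamma/2$. Hence
$$\mathfrak R(n,K)\ge\frac{N\gamma}4\ge\frac\eta4\min\Big\{1,\frac{\eta NC}{DK}\Big\}.$$
We have $N\ge HS/6$ and $D\lesssim\min\{K,\ln(nHS)\}$. Together with Appendix B.2, this proves Theorem 5.1. ∎
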